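\documentclass[aps,onecolumn,nofootinbib,pra]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title{Entanglement estimation with fully separable measurements:\\
the exact order of the gap to joint measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bagan, Ballester, Mu\~noz-Tapia and Romero-Isart showed that single-qubit measurements on $N$ copies of a two-qubit pure state can estimate its entanglement with an average fidelity within $o(1/N)$ of the joint-measurement optimum. We prove that, for a uniformly distributed state, the smallest gap attainable by local measurements on one copy after another is of order $N^{-2}\log N$. The upper bound comes from an explicit protocol in which both parties perform von Neumann measurements. It matches the best joint protocol with $O(\log N)$ additional copies. The lower bound allows arbitrary adaptivity and classical communication, and holds in every dimension. For two qudits we obtain the same exact order for smooth priors supported on nondegenerate spectra of full rank.
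\end{abstract}
\maketitle

An experimenter who receives many copies of an unknown state can measure each as it arrives, or store them all and measure them together. For some estimation tasks storage improves the leading term of the error. For others the leading terms agree, and the value of a quantum memory has to be read from the next order. The estimation of pure-state entanglement is of the second kind, and here we determine that order.

Suppose Alice and Bob share $N$ copies of
\begin{equation}
|\Psi\rangle=g\sum_{k=1}^d\psi_k|kk\rangle,\qquad \psi_k=\sqrt{p_k},\qquad g=U_A\otimes U_B,
\end{equation}
where both the local unitary $g$ and the probabilities $p_1\ge\dots\ge p_d$ are unknown. The entanglement is determined by $p$, the common spectrum of the reduced states $\rho_A$ and $\rho_B$. For two qubits $p_{1,2}=(1\pm r)/2$, where the purity $r$ is the length of either Bloch vector.

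We compare two classes of protocols. A \emph{joint} protocol may use any measurement on $|\Psi\rangle^{\otimes N}$. A \emph{sequential} protocol measures the copies one after another. On each copy it uses a positive operator valued measure (POVM) whose elements are separable between Alice and Bob, chosen in the light of all earlier outcomes. This covers every use of local operations and classical communication within a copy. The protocols we construct need only von Neumann measurements on single particles.

Ac\'{\i}n, Tarrach and Vidal~\cite{atv} showed that the optimal joint measurement for two qubits can be performed by Alice alone (see also~\cite{sh,kw}). Bagan, Ballester, Mu\~noz-Tapia and Romero-Isart~\cite{bbmr} found its average fidelity to be $1-1/(2N)+o(1/N)$. They reached the same expression by measuring Alice's qubits individually, with a two-step scheme of the Gill--Massar type~\cite{gm} in which $N_0$ copies locate the eigenbasis and the others are measured in it. The corrections in their expansion include terms of order $N_0/N^2$ and $N_0^{-2}$, whose sum is at best of order $N^{-4/3}$. Ballester~\cite{bal} proved pointwise first-order optimality of the two-step scheme for every $d$. General first-order results on local measurements and nuisance parameters are given in~\cite{zzj,syh}, and Lahiry~\cite{lah} has recently derived first-order Bayes and minimax risks of joint measurements for smooth functions of the spectrum. Another line of work studies how the number of copies grows with $d$~\cite{pttw,bst,lw}. As far as we know, the order of the gap left by the theorem of~\cite{bbmr} has not been determined.

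Our improvement comes from Bob's particles, which are of no help to a joint protocol. Since the two marginals have the same spectrum, one party can collect eigenvalue statistics from a copy while the other uses that same copy to improve its basis. Almost no copy is then spent on alignment alone. Our results therefore concern entanglement estimation, and do not apply to a mixed qubit whose purification is out of reach.

After stating the results we discuss joint protocols, for which we need second-order estimates. We then construct the sequential protocols, first away from product states and afterwards close to them. Finally we show that the logarithm cannot be removed.

We work in the Bayesian setting of~\cite{bbmr}. A guess is a unit vector $\hat\psi$ with nonnegative, nonincreasing entries, and its fidelity is
\begin{equation}
f=2(\psi\cdot\hat\psi)^2-1 .
\end{equation}
For qubits and a guessed purity $R$ this is $rR+\sqrt{1-r^2}\sqrt{1-R^2}$, the figure of merit of~\cite{bbmr}. The error of a protocol at a given state is $\Err(\Psi)=1-\E f$, where $\E$ averages over outcomes. In all our priors $g$ is Haar distributed and independent of the spectrum, which has distribution $\pi$. We write $\Err[\pi]$ for the integral of $\Err(\Psi)$, also when $\pi$ is not normalized. The suprema of $1-\Err[\pi]$ over the two classes are $F^{\rm joint}$ and $F^{\rm seq}$. For qubits we consider in particular the densities
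\begin{equation}\label{prior}
w(r)\propto r^2(1-r^2)^{-\lambda},\qquad\lambda<1,
\end{equation}
of~\cite{bbmr}. A uniformly distributed $|\Psi\rangle$ corresponds to the hard sphere prior, $\lambda=0$, and the Bures prior has $\lambda=1/2$. Let $\mathcal P$ be the set of spectra with $p_1>\dots>p_d>0$.

We prove the following three statements for all sufficiently large $N$.

(\emph{i}) For two qubits there is a protocol of single-qubit von Neumann measurements, independent of any prior, such that every state with $r>0$ satisfies
\begin{equation}\label{main1}
\Err(\Psi)\le\frac1{2N}+\frac{C}{N^2}\left(\frac{\log N}{r^2}+\frac1{1-r^2+1/N}\right),
\end{equation}
with an absolute constant $C$.

(\emph{ii}) For every $d$ there is a protocol of single-particle von Neumann measurements such that, uniformly for $p$ in compact subsets of $\mathcal P$,
\begin{equation}\label{main2}
\Err(\Psi)\le\frac{d-1}{2N}+O\!\left(\frac{\log N}{N^2}\right).
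\end{equation}

(\emph{iii}) Let $d\ge2$, and let $\pi$ be any prior that has a smooth positive density on some nonempty open set $\Omega\subset\mathcal P$. Then, for some $c>0$,
\begin{equation}\label{main3}
F^{\rm joint}-F^{\rm seq}\ge c\,\frac{\log N}{N^2}.
\end{equation}

Together with the bounds on $F^{\rm joint}$ below, they give our main result:
\begin{equation}\label{main}
c\,\frac{\log N}{N^2}\le F^{\rm joint}-F^{\rm seq}\le C\,\frac{\log N}{N^2}.
\end{equation}
It holds for the priors~(\ref{prior}) with $\lambda\le0$, in particular for a uniformly distributed two-qubit state. It also holds for every $d$ and every smooth prior density with compact support in $\mathcal P$.

Throughout, $\Lambda=\log N$, and $c,C$ are positive constants independent of $N$ that may change from line to line. Sums over outcomes stand for integrals when necessary. We write $\|X\|_k=(\E|X|^k)^{1/k}$ for random variables and $\|\cdot\|$ for the Hilbert--Schmidt norm. We use two standard consequences of the Burkholder and Rosenthal inequalities~\cite{hh}, valid for $k\ge2$:
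\begin{equation}\label{BR}
\Big\|\sum_i\xi_i\Big\|_k\le C_k\Big(\sum_i\|\xi_i\|_k^2\Big)^{1/2},\qquad
\Big\|\sum_i(X_i-\E X_i)\Big\|_k\le C_k(1+\sqrt\mu).
\end{equation}
Here the $\xi_i$ are martingale differences, while the $X_i$ are independent with $|X_i|\le1$ and $\mu=\sum_i\Pr(X_i\ne0)$.

\medskip

We begin with a limit on joint protocols, given by a spherical form of the van Trees inequality~\cite{gl}. Let $\pi(\psi)$ be a Lipschitz probability density on the unit sphere that vanishes unless $p\in\mathcal P$. Let $P(\chi|\psi,g)$ be the probability of outcome $\chi$. With $\nabla$ the gradient on the sphere, put $I_\pi=\int|\nabla\pi|^2/\pi$, and let $\bar I$ be the prior average of the Fisher information $\sum_\chi|\nabla P|^2/P$.

Write $\cos\Theta=\psi\cdot\hat\psi$. For each outcome, the vector field $X=\hat\psi-\psi\cos\Theta$ has length $\sin\Theta$ and divergence $-(d-1)\cos\Theta$. Denote the average over prior and outcomes by $\E_\pi$. Integration by parts and the Schwarz inequality give
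\[
(d-1)\,\E_\pi\cos\Theta=\E_\pi[X\cdot\nabla\log(P\pi)]\le\big[(\bar I+I_\pi)\,\E_\pi\sin^2\Theta\big]^{1/2},
\]
where the cross term vanishes because $\sum_\chi\nabla P=0$. Now $\E_\pi\sin^2\Theta=\Err[\pi]/2$, and $\cos\Theta\ge\cos^2\Theta$ implies $(\E_\pi\cos\Theta)^2\ge1-\Err[\pi]$. Hence
\begin{equation}\label{vt}
\Err[\pi]\ge\frac{2(d-1)^2}{\bar I+I_\pi+2(d-1)^2}.
\end{equation}
The quantum Fisher information of one copy is $4$ along each unit tangent direction, so $\bar I\le4N(d-1)$ for any measurement~\cite{bc}. A smooth density of compact support satisfies $|\nabla\pi|^2\le C\pi$ and has finite $I_\pi$. For such priors,
\begin{equation}\label{jointd}
1-F^{\rm joint}\ge\frac{d-1}{2N}-\frac{C}{N^2}.
\end{equation}

For the priors~(\ref{prior}), put $r=\cos2\theta$ with $0\le\theta\le\pi/4$. The density of $\theta$ is proportional to $\cos^22\theta\,(\sin2\theta)^{1-2\lambda}$. Multiplying it by $\min(1,N\theta^2)$ can only decrease the integrated error, and removes a mass $O(N^{\lambda-1})$. After normalization the new density has $I_\pi=O(\Lambda_\lambda)$, where $\Lambda_\lambda=\log N$ for $\lambda\le0$ and $\Lambda_\lambda=N^\lambda$ for $0<\lambda<1$. Thus~(\ref{vt}) yields
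\begin{equation}\label{joint2}
1-F^{\rm joint}\ge\frac1{2N}-C\,\frac{\Lambda_\lambda}{N^2}.
\end{equation}

For~(\emph{iii}) we also need an estimate in the opposite direction. We claim that if $\pi$ has a smooth positive density on $\Omega$, then some joint protocol that is optimal for $\pi$ satisfies
\begin{equation}\label{bayes}
\Err(\Psi)\le\frac{d-1}{2N}+O(N^{-2})
\end{equation}
uniformly on compact subsets of $\Omega$, whatever $\pi$ is elsewhere.

The symmetric subspace of $(\mathbb C^d\otimes\mathbb C^d)^{\otimes N}$ is a sum of inequivalent irreducible representations of $U(d)\times U(d)$, labeled by Young diagrams $\nu$. By Schur's lemma, the $g$-average of the $N$-copy state is a mixture of the maximally mixed states of these blocks. Measuring $\nu$ is therefore optimal~\cite{atv,lah}. The best guess is the nonnegative leading eigenvector of the posterior mean of $\psi\psi^T$. Its entries are ordered, because it is proportional to the posterior mean of $(\psi\cdot\hat\psi)\psi$.

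The outcome $\nu$ has probability $d_\nu s_\nu(p)$, where $d_\nu$ is the dimension of the corresponding representation of the symmetric group and $s_\nu$ is the Schur polynomial. With $y=\nu/N$, this probability is at most $(N+1)^{d(d-1)/2}e^{-N\,{\rm KL}(y,p)}$, where ${\rm KL}$ is the relative entropy~\cite{kw,cm}. Up to exponentially small errors we may thus confine $y$ to a small neighborhood of the true spectrum. For $y$ and $p$ in a compact subset of $\mathcal P$, the Weyl character formula and the Frobenius dimension formula give
\begin{equation}\label{schur}
s_\nu(p)=\frac{\prod_kp_k^{\nu_k}}{\omega(p)}\,[1+O(e^{-cN})],\qquad
d_\nu=\frac{N!\,\omega(y)}{\prod_k\nu_k!}\,[1+O(1/N)],\qquad
\omega(p)=\prod_{i<j}\Big(1-\frac{p_j}{p_i}\Big).
\end{equation}
Again up to exponentially small errors, the posterior is concentrated near $y$ with density proportional to $e^{-N\,{\rm KL}(y,p)}\pi(p)/\omega(p)$. By Laplace's method, the posterior mean of $\psi\psi^T$ is $\sqrt y\sqrt y^{\,T}+A(y)/N+O(N^{-2})$ with $A$ smooth. Its leading eigenvector is then $\hat\psi=\sqrt y+b(y)/N+O(N^{-2})$ with $b$ smooth.

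Expanding in $\Delta=y-p$, where $p$ is now the true spectrum, we get
\[
1-f\le2|\hat\psi-\psi|^2=\sum_k\frac{\Delta_k^2}{2p_k}+\frac{P_1(\Delta)}N+P_3(\Delta)+O(|\Delta|^4+N^{-2}),
\]
where $P_j$ denotes a homogeneous polynomial of degree $j$ with bounded coefficients. By~(\ref{schur}), the law of $\nu$ is the multinomial law times a factor $1+\tilde P_1(\Delta)+O(|\Delta|^2+1/N)$. Multiplication by this factor preserves the form of the expansion and its quadratic term. Under the multinomial law $\Delta$ has mean zero, variances $p_k(1-p_k)/N$, and third and fourth moments $O(N^{-2})$. This proves~(\ref{bayes}).

\medskip

We turn to sequential protocols. They run in rounds $m=1,\dots,M$, and round $m$ uses $2n_m$ copies. The first size $n_1$ is a constant and $n_{m+1}=2n_m$, except that the last round absorbs the leftover pairs, so that $n_M\le6n_{M-1}$. Thus $M=O(\Lambda)$. Setting aside $O(\Lambda)$ copies changes $1/N$ by $O(\Lambda/N^2)$, so we may assume $N=2\sum_mn_m$.

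In the first protocol, which we call \emph{alternating}, we take $n_1=d$. Each party keeps a working basis, initially arbitrary, and $X^\perp$ denotes the off-diagonal part of a matrix $X$ in that basis. A party \emph{counts} by measuring in its working basis and recording the observed projector $\Pi$. It does \emph{tomography} by measuring in a Haar random basis and recording $\tau=(d+1)|v\rangle\langle v|-\openone$, where $|v\rangle$ is the observed vector. The matrix $\tau$ is a bounded unbiased estimate of the measured state.

The copies of a round are grouped in pairs. On the first copy of a pair Alice counts and Bob does tomography, and on the second they exchange roles. Each pair thus yields
\begin{equation}
\hat\rho_A=\Pi_A+\tau_A^\perp,\qquad\hat\rho_B=\Pi_B+\tau_B^\perp .
\end{equation}
These are bounded, have unit trace, and are unbiased for $\rho_A$ and $\rho_B$. At the end of the round each party averages its estimates and adopts an eigenbasis of the average $\bar\rho$ as its working basis. In the new basis $\rho^\perp=(\rho-\bar\rho)^\perp$. By~(\ref{BR}), the misalignment $e_m=\|\rho_A^\perp\|+\|\rho_B^\perp\|$ in round $m$ therefore obeys
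\begin{equation}\label{em}
\|e_m\|_4\le Cn_m^{-1/2}
\end{equation}
for every state, with no assumption on spectral gaps.

To estimate $\tr\rho_A^k$ for $k\le d$ we use U-statistics~\cite{hoef}, as is customary with randomized measurements~\cite{hkp,pttw}. Let $W_m^A$ be the average of $\tr(\hat\rho_{A,i_1}\cdots\hat\rho_{A,i_k})$ over all ordered $k$-tuples of distinct pairs in round $m$. Define $W_m^B$ likewise, and set
\[
W=\frac1N\sum_mn_m(W_m^A+W_m^B).
\]
By linearity this defines an unbiased estimator $W$ of $\tr\phi(\rho_A)$ for each real polynomial $\phi$ of degree at most $d$. For either party put $H=\phi'(\rho)-\tr[\rho\,\phi'(\rho)]\openone$. The numbers $h=\|H\|$ and $v=\tr(\rho H^2)$ are the same for both. We claim that $S=N[W-\tr\phi(\rho_A)]$ satisfies
\begin{equation}\label{mom}
\E S^2=Nv+O(\Lambda),\qquad
|\E S^3|\le C(h^2N\Lambda^{1/2}+\Lambda^{3/2}),\qquad
\E S^4\le C(h^4N^2+\Lambda^2),
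\end{equation}
with constants that depend only on $d$ and $\phi$.

To see this, condition on the earlier rounds, so that the pairs of round $m$ are independent and identically distributed. Expanding in the centered matrices $\hat\rho_i-\rho$, we find that the round contributes $\sum_i\ell_i+Q_m$ to $S$, where
\[
\ell_i=\tr(H_A\hat\rho_{A,i})+\tr(H_B\hat\rho_{B,i}),\qquad|\ell_i|\le Ch,
\]
and $Q_m$ collects the terms of degree $j\ge2$. Each of these is $n_m$ times the average, over distinct indices, of a bounded $j$-linear form in centered matrices. A product in which some index occurs only once has zero mean. Consequently $Q_m$ is centered and uncorrelated with $\sum_i\ell_i$. For the same reason only $O(n_m^{2j})$ terms survive in the fourth moment of such an average, which is then $O(n_m^{-2j})$. Hence $\|Q_m\|_4\le C$.

Next we show that misalignment affects the variance of $\ell_i$ only at second order. For any polynomial $u$ with bounded degree and coefficients, $u(\rho-\rho^\perp)$ is diagonal, so $\|u(\rho)^\perp\|\le Ce_m$. It follows that
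\begin{equation}\label{perp}
\|H^\perp\|\le Ce_m,\qquad\tr[u(\rho)H^\perp]=\tr[u(\rho)^\perp H^\perp]=O(e_m^2).
\end{equation}
The first copy of a pair contributes $Y_1+Y_2$ to $\ell_i$, with $Y_1=\tr(H_A\Pi_A)$ and $Y_2=\tr(H_B^\perp\tau_B)$. By~(\ref{perp}), the conditional means of $Y_1$, $Y_2$ and $Y_2^2$ are $O(e_m^2)$. Those of $Y_1^2$ and $Y_1Y_2$ are, respectively,
\begin{align*}
\tr[\rho_A(H_A-H_A^\perp)^2]&=v+O(e_m^2),\\
\langle\Psi|(H_A-H_A^\perp)\otimes H_B^\perp|\Psi\rangle&=\tr(\rho_BH_BH_B^\perp)+O(e_m^2)=O(e_m^2).
\end{align*}
In the second line we used $(H_A\otimes\openone)|\Psi\rangle=(\openone\otimes H_B)|\Psi\rangle$. The second copy is independent of the first and is treated in the same way. The conditional variance of $\ell_i$ is therefore $2v+O(e_m^2)$. The contributions of the rounds are martingale differences, so~(\ref{em}) gives the first relation in~(\ref{mom}).

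For the other two, write $S=L+Q$, where $L$ is the sum of all the $\ell_i$ and $Q=\sum_mQ_m$. By~(\ref{BR}), $\|L\|_4\le Ch\sqrt N$ and $\|Q\|_4\le C\sqrt\Lambda$, which bounds $\E S^4$. If $L_i$ are the partial sums of $L$, then
\[
\E L^3=\sum_i\E\ell_i^3+3\sum_i\E[L_{i-1}(\ell_i^2-2v)]
=O\Big(h^3N+h\sqrt N\sum_mn_m\|e_m\|_4^2\Big)=O(h^3N+h\sqrt N\Lambda).
\]
H\"older's inequality bounds the remaining terms of $\E S^3$ by $C(h^2N\Lambda^{1/2}+h\sqrt N\Lambda+\Lambda^{3/2})$. Since $h\le C$ and $2h\sqrt N\Lambda\le h^2N\Lambda^{1/2}+\Lambda^{3/2}$, this proves~(\ref{mom}).

Statement~(\emph{ii}) now follows. Estimate $\tr\rho_A^2,\dots,\tr\rho_A^d$ from the same data, let $\Delta$ be the vector of errors, and guess a spectrum $\hat p$ whose power sums are closest to the estimates. Power sums determine the ordered spectrum, and their Jacobian, a multiple of the Vandermonde determinant, does not vanish on $\mathcal P$. For $p$ in a compact subset of $\mathcal P$ and small $\Delta$, Taylor's theorem gives
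\[
1-f\le\sum_k\frac{\delta p_k^2}{2p_k}+P_3(\Delta)+C|\Delta|^4,
\]
where $\delta p$ is the part of $\hat p-p$ linear in $\Delta$. After enlarging $C$ this holds for all $\Delta$. Because $S$ is linear in $\phi$, polarization of~(\ref{mom}) shows that $\delta p$ has covariance $(p_k\delta_{kl}-p_kp_l)/N+O(\Lambda/N^2)$, and that the third moments of $\Delta$ are $O(\Lambda/N^2)$. Also $\E|\Delta|^4=O(N^{-2})$. Averaging yields~(\ref{main2}).

For~(\emph{i}) we need an expansion that remains useful near the ends of the parameter range. Let $G(y)=\arcsin\sqrt y$, continued by constants outside $[0,1]$. For $0<y<1$ and any real $\Delta$, put $\sigma^2=y(1-y)$ and $D=[G(y+\Delta)-G(y)]^2$. Then
\begin{equation}\label{delta}
D\le C|\Delta|,\qquad D\le C\frac{\Delta^2}{\sigma^2},\qquad
D\le\frac{\Delta^2}{4\sigma^2}-\frac{(1-2y)\Delta^3}{8\sigma^4}+C\frac{\Delta^4}{\sigma^6},
\end{equation}
and the first bound also holds at $y=0$. The first two follow from $\sin^2\alpha-\sin^2\beta=\sin(\alpha-\beta)\sin(\alpha+\beta)$, because for $\alpha,\beta\in[0,\pi/2]$ the last factor is at least $|\sin(\alpha-\beta)|$ and at least $\sin\beta\cos\beta$. The third is Taylor's theorem when $|\Delta|\le\sigma^2/2$, a range on which $|G'''|\le C\sigma^{-5}$. For larger $|\Delta|$ the quartic term dominates the other two, and the second bound implies the third.

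Apply the alternating protocol to qubits with $\phi(x)=2x^2$. Then $W-1$ is unbiased for $y=r^2$, with $v=4r^2(1-r^2)$ and $h\le Cr$. Take for $R^2$ the point of $[0,1]$ nearest to $W-1$, so that $1-f\le D/2$ with $\Delta=S/N$. Suppose $r\le0.981$, so that $\sigma^2\ge cr^2$. Equations~(\ref{mom}) and~(\ref{delta}) give
\[
\Err(\Psi)\le\frac1{2N}+C\left(\frac{\Lambda}{r^2N^2}+\frac{r^2N\Lambda^{1/2}+\Lambda^{3/2}}{r^4N^3}+\frac{r^4N^2+\Lambda^2}{r^6N^4}\right).
\]
If $r^2N\ge\Lambda$, the bracket is at most a constant times its first term. If $r^2N<\Lambda$, we use the second bound in~(\ref{delta}) instead. In both cases
\begin{equation}\label{alt}
\Err(\Psi)\le\frac1{2N}+\frac{C\Lambda}{r^2N^2}\qquad(0<r\le0.981).
\end{equation}

\medskip

Close to product states this argument divides the excess error by $1-r^2$, which would cost a second logarithm under the hard sphere prior. In that region we use a different protocol, which we call \emph{tilted}. Both parties measure almost along their Schmidt axes. The copies on which they agree are used to estimate $r$, and the rare disagreements are used to correct the axes. Learning from slightly tilted measurements with nearly deterministic outcomes is an idea from low-regret tomography~\cite{ltt,lt}. Here we must in addition control the bias that misalignment leaves in the estimate of $r$.

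Let $r\vec n_A$ and $r\vec n_B$ be the Bloch vectors, and put $q=(1-r)/2$ and $\gamma=\sqrt{1-r^2}$. Spin measurements along unit vectors $\vec a$ and $\vec b$ give outcomes $s,s'=\pm1$ with probability
\begin{equation}\label{born}
\tfrac14\big(1+s\,ra_z+s'rb_z+ss'\,\vec a\cdot T\vec b\,\big),\qquad T=\vec n_A\vec n_B^{\,T}+\gamma J .
\end{equation}
Here $a_z=\vec a\cdot\vec n_A$ and $b_z=\vec b\cdot\vec n_B$. The matrix $J$ annihilates $\vec n_B$ and maps the plane orthogonal to $\vec n_B$ isometrically onto the plane orthogonal to $\vec n_A$. With $\delta=|\vec a-\vec n_A|+|\vec b-\vec n_B|$, the probability of disagreement satisfies
\begin{equation}\label{dis}
\tfrac12(1-\vec a\cdot T\vec b\,)\le\tfrac12\big[(1-a_z)+(1-b_z)+|\vec a\cdot J\vec b\,|\big]\le\delta^2/4 .
\end{equation}
Assume for now that $\gamma\le1/4$, and that we know unit vectors $\vec a_1,\vec b_1$ within $1/100$ of $\vec n_A,\vec n_B$, respectively.

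Round $m$ starts from axes $\vec a_m,\vec b_m$ and uses the tilt $\epsilon_m=K/\sqrt{n_m}$. The absolute constant $K\ge1$ is fixed below, and $n_1=\lceil(16K)^2\rceil$. On each of the first $n_m$ copies Bob measures along $\vec b_m$, and Alice along $\vec a_m\cos\epsilon_m+\vec u_i\sin\epsilon_m$, where $\vec u_i$ is a fresh uniformly random unit vector orthogonal to $\vec a_m$. Let $Z_i=1$ if the outcomes differ and $Z_i=0$ otherwise, and form
\begin{equation}
\vec t_A=\vec a_m-\frac4{n_m\sin\epsilon_m}\sum_iZ_i\vec u_i .
\end{equation}
On the other $n_m$ copies the roles are exchanged, with the same $\vec a_m$ and $\vec b_m$, and this gives $\vec t_B$. Alice sets $\vec a_{m+1}=\vec t_A/|\vec t_A|$ if this vector lies within $1/50$ of $\vec a_1$, and otherwise resets to $\vec a_{m+1}=\vec a_1$. Bob does the same. At the end, let $N_{\rm a}$ be the number of agreements and $N_-$ the number of outcomes $(-,-)$. The guess is $R=\max(0,1-2N_-/N_{\rm a})$, and is arbitrary if $N_{\rm a}=0$.

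We first bound the misalignment. Put
\[
\delta_m=|\vec a_m-\vec n_A|+|\vec b_m-\vec n_B|,\qquad\eta_m=|\vec t_A-\vec n_A|+|\vec t_B-\vec n_B|.
\]
The reset rule ensures $\delta_m\le0.06$. Since $|\vec t_A|\ge1$, normalization is the projection onto the unit ball and does not increase the distance to $\vec n_A$. A reset occurs only if that distance exceeds $1/100$, so it does not increase the distance either. Hence $\delta_{m+1}\le\eta_m$.

Let $\E_m$ denote the mean conditional on the earlier rounds. From~(\ref{born}), $\E_m\vec t_A=T\vec b_m+(1-\vec a_m\cdot T\vec b_m)\vec a_m$, and similarly for Bob. By~(\ref{dis}),
\begin{equation}\label{drift}
|\E_m\vec t_A-\vec n_A-\gamma J\vec b_m|\le\delta_m^2,\qquad
|\E_m\vec t_B-\vec n_B-\gamma J^T\vec a_m|\le\delta_m^2 .
\end{equation}
Each $Z_i$ equals $1$ with conditional probability at most $(\delta_m+\epsilon_m)^2/4$. By the second inequality in~(\ref{BR}), the conditional $16$-norm of $\vec t_A-\E_m\vec t_A$ is at most
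\[
\frac{C}{n_m\epsilon_m}\big[1+\sqrt{n_m}\,(\delta_m+\epsilon_m)\big]\le C_1\Big(\frac{\delta_m}K+\frac1{\sqrt{n_m}}\Big),
\]
where $C_1$ does not depend on $K$. Fix $K\ge16C_1$. Then $\gamma+2\delta_m+2C_1/K\le1/2$, and so
$\|\delta_{m+1}\|_{16}\le\|\eta_m\|_{16}\le\frac12\|\delta_m\|_{16}+2C_1n_m^{-1/2}$.
Since $\sqrt2/2<1$, induction gives
\begin{equation}\label{align}
\|\delta_m\|_{16}+\|\eta_m\|_{16}\le Cn_m^{-1/2}.
\end{equation}
By~(\ref{BR}) and~(\ref{align}), the number of disagreements in each round has bounded $4$-norm. Therefore
\begin{equation}\label{lost}
\|N-N_{\rm a}\|_4\le C\Lambda .
\end{equation}

The bias will be governed by $\sum_mn_m\kappa_m$, where $\kappa_m=\vec a_m\cdot J\vec b_m$. Each term has bounded $4$-norm, and we now show that the terms partly cancel. The components of $\vec a_{m+1}$ and $\vec t_A$ orthogonal to $\vec n_A$ have length at most $\eta_m$ and differ by $O(\eta_m^2)$. This remains true after a reset, since then $\eta_m>1/100$. The same holds for Bob, so $\kappa_{m+1}=\vec t_A\cdot J\vec t_B+O(\eta_m^3)$. The vectors $\vec t_A$ and $\vec t_B$ come from different copies and are conditionally independent. Thus~(\ref{drift}) gives $\E_m(\vec t_A\cdot J\vec t_B)=\gamma^2\kappa_m+O(\delta_m^3)$, and
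\[
\kappa_{m+1}=\gamma^2\kappa_m+\xi_m+O(\delta_m^3+\eta_m^3),
\]
where the $\xi_m$ are martingale differences with $\|\xi_m\|_4\le C/n_m$. Multiply by $n_{m+1}=2n_m$ and sum over $m\le M-2$. This shows that $(1-2\gamma^2)\sum_{m\le M}n_m\kappa_m$ differs from $2\sum_{m\le M-2}n_m\xi_m$ by a variable of bounded $4$-norm. By~(\ref{BR}),
\begin{equation}\label{cancel}
\Big\|\sum_mn_m\kappa_m\Big\|_4\le C\sqrt\Lambda .
\end{equation}

Let $\mathcal G$ be the record of all measurement directions and all the $Z_i$. The directions depend on past outcomes only through the $Z_i$. Given $\mathcal G$, the agreeing copies therefore show $(-,-)$ independently, with probabilities $q_i$ fixed by their directions $\vec a,\vec b$. From~(\ref{born}),
\begin{equation}
(q_i-q)\Pr(\text{agreement})=\frac r4\big[(1-a_z)(1-b_z)+\gamma\,\vec a\cdot J\vec b\,\big].
\end{equation}
Put $\beta_i=(1-Z_i)(q_i-q)$ and $\Gamma=\sum_i\beta_i$. The probability of agreement always exceeds $1/2$, so $|\beta_i|\le C(\delta_m+\epsilon_m)^2$ in round $m$. Averaging over the tilt, we find that the mean of $\beta_i$ given the earlier copies is $r\gamma\kappa_m/4+O[(\delta_m+\epsilon_m)^4]$. By~(\ref{align}), these remainders sum to a variable of $4$-norm at most $C\sum_mn_m^{-1}\le C$. By~(\ref{BR}), the fluctuations of the $\beta_i$ about their conditional means sum to a variable of $4$-norm at most $C(\sum_mn_m^{-1})^{1/2}\le C$. Using~(\ref{cancel}) and $\gamma^2\le4q$, we obtain
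\begin{equation}\label{bias}
\|\Gamma\|_4\le C\big(1+\sqrt{q\Lambda}\big).
\end{equation}

We can now compute the error. By~(\ref{lost}), the event $N_{\rm a}<N/2$ has probability $O(\Lambda^4/N^4)$, so we work on its complement. We have $1-f\le2D$, with $y=q$ and $\Delta=N_-/N_{\rm a}-q$ in~(\ref{delta}). Moreover $N_{\rm a}\Delta=S'+\Gamma$, where, given $\mathcal G$, the variable $S'$ is a sum of independent centered bits. By concavity its variance satisfies $V\le N_{\rm a}q(1-q)+|\Gamma|$. Its third moment is at most $V$ in modulus, and its fourth is at most $3V^2+V$. If $Nq\ge1$, the last bound in~(\ref{delta}) gives
\begin{align*}
\E(D|\mathcal G)&\le\frac1{4N_{\rm a}}+C\left(\frac{|\Gamma|+\Gamma^2}{qN^2}+\frac{V(1+|\Gamma|)+|\Gamma|^3}{q^2N^3}+\frac{V+V^2+\Gamma^4}{q^3N^4}\right)\\
&\le\frac1{4N}+\frac{N-N_{\rm a}}{2N^2}+\frac C{qN^2}\left(1+\Gamma^2+\frac{\Gamma^4}{N^2q^2}\right).
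\end{align*}
By~(\ref{lost}) and~(\ref{bias}), the mean of the last line is at most $1/(4N)+C(\Lambda+1/q)/N^2$. If $Nq<1$, the first bound in~(\ref{delta}) gives $\E(D|\mathcal G)\le C(1+|\Gamma|)/N$, whose mean is at most $C/N$. In both cases the tilted protocol satisfies
\begin{equation}\label{tilt}
\Err(\Psi)\le\frac1{2N}+\frac C{N^2}\left(\Lambda+\frac1{1-r^2+1/N}\right).
\end{equation}

It remains to choose between the two protocols. The parties first perform Pauli tomography on $O(\Lambda)$ copies. By Hoeffding's inequality this gives both Bloch vectors to within $10^{-3}$, except with probability $N^{-2}$. If Alice's estimate has length below $0.98$, they run the alternating protocol on the remaining copies. Otherwise they run the tilted one, starting from the normalized estimates. Outside the exceptional event, the first case has $r\le0.981$. The second has $r\ge0.979$, so $\gamma<1/4$ and the initial axes are accurate to $1/100$. Equations~(\ref{alt}) and~(\ref{tilt}) then prove~(\emph{i}).

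Integrating~(\ref{main1}) against~(\ref{prior}) and comparing with~(\ref{joint2}), we get
\begin{equation}\label{gap}
1-F^{\rm seq}\le\frac1{2N}+C\frac{\Lambda_\lambda}{N^2},\qquad F^{\rm joint}-F^{\rm seq}\le C\frac{\Lambda_\lambda}{N^2}.
\end{equation}
For $\lambda\le0$ this is the upper bound in~(\ref{main}). For smooth priors of compact support in $\mathcal P$, the upper bound follows from~(\ref{main2}) and~(\ref{jointd}).

\medskip

We finally prove~(\emph{iii}). We shall see that a separable measurement loses Fisher information of order $\delta^2$ when the Schmidt bases are uncertain by an angle $\delta$. After $t$ copies an uncertainty of order $t^{-1/2}$ remains, so the losses form a harmonic series. Such a series also underlies the regret lower bound of~\cite{ltt}.

A separable POVM can be refined, and the extra outcomes ignored. We may thus assume that the measurement on each copy is $\mathcal O=\{|x\rangle\langle x|\}$, with unnormalized product vectors $|x\rangle$. Put $x_k=\langle x|g|kk\rangle$, $\mathbf x=(x_1,\dots,x_d)$ and $z=\sum_k\psi_kx_k$. At the state under consideration, choose the phase of $|x\rangle$ so that $z\ge0$. The outcome has probability $|z|^2$, and its contribution to the Fisher information is at most
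\[
4|{\rm Re}(\mathbf x-z\psi)|^2=4|\mathbf x-z\psi|^2-4|{\rm Im}\,\mathbf x|^2 .
\]
Completeness gives $\sum_x|\mathbf x-z\psi|^2=d-1$, and the Schwarz inequality gives $({\rm Im}\,\bar x_1x_2)^2\le(|x_1|^2+|x_2|^2)|{\rm Im}\,\mathbf x|^2$. The Fisher information of $\mathcal O$ is therefore at most
\begin{equation}\label{deficit}
4(d-1)-4\mathcal D(\mathcal O,g),\qquad
\mathcal D(\mathcal O,g)=\sum_x\frac{({\rm Im}\,\bar x_1x_2)^2}{|x_1|^2+|x_2|^2},
\end{equation}
where $0/0=0$. The deficit $\mathcal D$ does not depend on the phases chosen.

Write $\langle x|g|kl\rangle=\alpha_k\beta_l$. Let $\mu_x=(|\alpha_1|^2+|\alpha_2|^2)(|\beta_1|^2+|\beta_2|^2)$. When $\mu_x>0$, let $\vec a$ and $\vec b$ be the unit Bloch vectors of $(\alpha_1,\alpha_2)$ and $(\beta_1,\beta_2)$, and let $a_\perp,b_\perp$ be the lengths of their projections on the equatorial plane. In Cartesian components, the corresponding term of $\mathcal D$ equals
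\begin{equation}\label{term}
\mu_x\,\frac{(a_1b_2+a_2b_1)^2}{8(1+a_3b_3)} .
\end{equation}
Completeness gives $\sum_x\mu_x=4$ and $\sum_x\mu_xa_3b_3=0$. Hence the outcomes with $a_3b_3\le1/2$ have total weight at least $4/3$.

Fix $0<\delta\le1/8$, and consider the six rotations by $\pm\delta$ about the coordinate axes. For any unit vectors $\vec a$ and $\vec e$, one of them sends $\vec a$ to a vector $\vec a\,'$ with
\begin{equation}\label{rot}
|\vec e\cdot\vec a\,'|\ge\delta/3 .
\end{equation}
This is clear if $|\vec e\cdot\vec a|>1/2$. Otherwise some component of $\vec a\times\vec e$ has modulus at least $1/2$, and the two rotations about that axis give values of $\vec e\cdot\vec a\,'$ that differ by at least $\sin\delta$.

Take an outcome with $a_3b_3\le1/2$, and suppose by symmetry that $a_\perp\le b_\perp$. By~(\ref{rot}) we can rotate $\vec b$ so that $b'_\perp\ge\delta/3$. Whichever of the six rotations is applied to $\vec a$, we then have $a'_\perp\le b'_\perp+2\delta\le7b'_\perp$ and $a'_3b'_3\le3/4$. It follows that
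\[
1+a'_3b'_3\le4\big[1-(a'_3b'_3)^2\big]\le4\big[(a'_\perp)^2+(b'_\perp)^2\big]\le200\,(b'_\perp)^2 .
\]
Also $a'_1b'_2+a'_2b'_1=b'_\perp\,\vec e\cdot\vec a\,'$ for a unit vector $\vec e$ determined by $\vec b\,'$. Choosing the rotation of $\vec a$ by~(\ref{rot}) makes the term~(\ref{term}) at least $\mu_x\delta^2/14400$.

Each of the $36$ pairs of rotations is produced by replacing $g$ with $gu$, where $u$ is a local unitary that acts on the first two levels of each party and moves no unit vector by more than $\delta$. These unitaries depend only on $\delta$. Summing over them and over the outcomes, we obtain
\begin{equation}\label{rigid}
\sum_u\mathcal D(\mathcal O,gu)\ge c\,\delta^2
\end{equation}
for every product POVM $\mathcal O$ and every $g$, with an absolute constant $c$.

In a sequential protocol, the measurement $\mathcal O_{t+1}$ on copy $t+1$ is a function of the record of the first $t$ copies, including any random choices. Replacing $g$ with $gu$ changes the $t$-copy state by at most $\delta\sqrt t$ in trace distance, and hence changes the law of the record by at most $\delta\sqrt t$ in total variation. Take $\delta=1/(72\sqrt t)$. The pointwise minimum of the $36$ laws then has mass at least $1-36\delta\sqrt t=1/2$. Integrating~(\ref{rigid}) against this minimum gives
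\[
\sum_u\E_{gu}\mathcal D(\mathcal O_{t+1},gu)\ge c/t,
\]
where $\E_{gu}$ refers to the state with local unitary $gu$ and a fixed spectrum. All $36$ terms have the same Haar average over $g$. The average deficit on copy $t+1$ is thus at least $c/t$, for every spectrum.

The conditional scores of successive copies are martingale differences, so their Fisher informations add. By~(\ref{deficit}), every sequential protocol has $\bar I\le4N(d-1)-c\Lambda$. Let $\pi_1$ be a smooth density of total mass $m_1>0$ and compact support in $\mathcal P$. Equation~(\ref{vt}) then gives, for all large $N$ and all sequential protocols,
\begin{equation}\label{seqlow}
\Err[\pi_1]\ge m_1\left(\frac{d-1}{2N}+c\,\frac{\Lambda}{N^2}\right).
\end{equation}

A general prior may have boundary contributions as large as this correction, or larger. We cancel them by splitting the prior. Choose a nonzero smooth function $0\le\zeta\le1/2$ with compact support in $\Omega$, and put $\pi_1=\zeta\pi$ and $\pi_2=(1-\zeta)\pi$. Let $\Err_2$ be the least value of $\Err[\pi_2]$ over joint protocols. Every sequential protocol has $\Err[\pi_2]\ge\Err_2$ and obeys~(\ref{seqlow}). On the other hand, $\pi_2$ has a smooth positive density on $\Omega$, so a joint protocol attaining $\Err_2$ obeys~(\ref{bayes}) on the support of $\pi_1$. Therefore
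\[
1-F^{\rm seq}\ge\Err_2+m_1\left(\frac{d-1}{2N}+c\,\frac\Lambda{N^2}\right),\qquad
1-F^{\rm joint}\le\Err_2+m_1\left(\frac{d-1}{2N}+\frac C{N^2}\right).
\]
Subtracting proves~(\emph{iii}) and completes the proof of~(\ref{main}).

\medskip

The construction also has a consequence for the mean square error. By~(\ref{mom}), the alternating protocol gives an exactly unbiased estimator of $\tr\rho_A^k$, for $k\le d$, with variance $v/N+O(N^{-2}\log N)$. Here $v/N$ is the quantum Cram\'er--Rao bound, and the remainder is uniform over all pure states, including those with degenerate or singular marginals. In that protocol the parties need not communicate until all copies have been measured.

To summarize, local measurements on one copy at a time estimate the entanglement of a uniformly distributed two-qubit pure state with a fidelity that falls short of the joint optimum by a term of exact order $N^{-2}\log N$. By~(\ref{joint2}) and~(\ref{gap}), $N+O(\log N)$ copies measured qubit by qubit do at least as well as $N$ copies held in a perfect quantum memory.

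Several questions remain open. We have not determined the coefficient of $N^{-2}\log N$. For $0<\lambda<1$ our bounds on the gap, $cN^{-2}\log N$ and $CN^{\lambda-2}$, do not match, although for the Bures prior the upper bound $N^{-3/2}$ improves on the $N^{-6/5}$ obtained by optimizing the expansion of~\cite{bbmr}. For uniformly distributed states with $d\ge3$ we have proved only the lower bound. Finally, that bound uses both the order in which the copies are measured and the product form of the POVM elements. It would be interesting to know whether the logarithm survives when either restriction is lifted.

\end{document}
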